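# The Price of a Hidden Item Graph in Preference Elicitation with Value Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valuations in combinatorial auctions are often structured by a graph on the items: only connected bundles display complementarities or substitutabilities. If the elicitor knows the graph, one value query per connected bundle is enough. We ask what elicitation costs when the graph is hidden, and we show that the answer is governed by the number of leaves. For a hidden tree with $m$ items and $\ell$ leaves, $\sum_{i\le\ell}\binom mi$ queries are necessary even if the shape of the tree is known, and fewer than $m^2$ further queries are sufficient even if it is not. For a hidden connected graph whose maximum leaf number is a constant $\ell$, the cost is $\Theta(m^\ell)$. The algorithms are deterministic and allow arbitrary cancellations between interactions. In particular, interval valuations over an unknown order can be elicited in polynomial time with $m^2$ queries, which settles a case left open by Santi, Conitzer and Sandholm. We also find the exact cost of non-adaptive elicitation for trees, and we characterize the isomorphism-closed families of graphs that admit poly-query elicitation.

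## 1 Introduction

A bidder in a combinatorial auction with $m$ items has a value for each of $2^m$ bundles. An auctioneer who wants to learn these values in reasonable time must therefore rely on some structure. A common source of structure is adjacency: neighboring plots of land, consecutive time slots, or links of a network may be worth more together than apart, while items far from each other contribute independently.

This is modeled by an *item graph* $G$, with the value of a bundle equal to the sum of the values of its connected components. In cooperative game theory, such functions are the graph-restricted games of Myerson [7, 8]. Item graphs have also been used to make winner determination tractable [2].

The relevant adjacencies, however, may depend on the bidder's private plans. The elicitor may then know that the items form a line, or a tree of a certain shape, without knowing which item sits where. The answers to queries need not even determine the graph, since an additive valuation is compatible with every graph. In this paper we study how many queries this ignorance costs.

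### 1.1 Elicitation with value queries and hidden structure

We work in the model of Santi, Conitzer and Sandholm [10], in which the elicitor must learn the entire valuation by asking for the values of bundles. That paper considers the classes **INT** and **TREE**, whose item graphs are a path and a tree. For **INT** it gives a bound of $m(m+1)/2$ queries when the order is known, and of $m^2-m+1$ when two-item bundles reveal the order. The general case, called scenario c), is left open. For **TREE** it gives an exponential lower bound, and a positive result for rooted subtrees under the assumption that the tree can be learned.

These valuations are sparse multilinear polynomials when the graph has few connected bundles, but general results on sparse polynomials do not answer our question. Interpolating a polynomial with $t$ terms takes $m^{O(\log t)}$ queries [9], which is quasi-polynomial already for paths. Wendler et al. [13] use $O(mt)$ queries, and Erginbas et al. [3] use $O(td\log(m/d))$ queries for degree $d$. Both assume that certain sums of coefficients do not cancel. We make no such assumption.

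Three known tools are closer to our work:

- Kranakis et al. [5] relate the VC-dimension of the connected sets of a graph to its maximum leaf number.
- Functions on a family of small VC-dimension are interpolated by polynomials of low degree [4, 12].
- The multivariate Prony method recovers a sparse sum from its moments (see [11]).

Together they give $O(m^{2\ell+1})$ queries for a hidden tree with $\ell$ leaves, as Propositions 1–3 below make explicit. This already makes scenario c) polynomial, with $O(m^5)$ queries, although we have not seen this noted. Our main task is to reach the optimal exponent and, for trees with at least three leaves, the optimal leading constant.

### 1.2 Our contribution

Write $B(m,\ell)=\sum_{i=0}^{\ell}\binom mi$.

- We give an elicitor that infers almost all the moments that Prony's method needs. Whenever an inference is not possible, a single query reveals a new fact about the hidden graph. We bound the number of such facts by a rank over $\mathbb F_2$.

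- For **every** tree with $\ell$ leaves, the cost of elicitation with hidden item labels lies between $B(m,\ell)$ and $B(m,\ell)+(m-1)(m-2)$. For $\ell\ge3$ the two bounds agree up to a factor $1+O(1/m)$. The upper bound uses no information about the tree other than $\ell$.

- For a hidden path, $m^2$ queries suffice. This solves scenario c) within a factor of two of the cost for a *known* order.

- For **every** connected graph with maximum leaf number $\ell$, the cost lies between $B(m,\ell)$ and $O(\ell)\cdot B(m,\ell)$.

- Non-adaptive elicitation over the trees with at most $\ell\le m-3$ leaves takes exactly $B(m,\ell+2)$ queries.

- For arbitrary graphs, connected or not, an explicit parameter determines both the query complexity and the teaching dimension up to a factor $4m^3$.

## 2 Preliminaries

Let $I$ be a set of $m\ge3$ items. We write $X+a$ and $X-a$ for adding and removing an item. Every function $g:2^J\to\mathbb R$ with $J\subseteq I$ has unique *weights* $w$ such that
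$$g(X)=\sum_{S\subseteq X}w(S).$$
This is the hypercube representation of [10], also known as the Möbius transform. The *support* is the family of sets with non-zero weight. A *valuation* is a non-negative function $f$ on $2^I$ with $f(\emptyset)=0$.

All graphs have vertex set $I$. A non-empty bundle $S$ is *connected* if it induces a connected subgraph. Its *boundary* $\partial S$ is the set of items outside $S$ that have a neighbor in $S$.

**Definition 1.** *A $G$-valuation is a valuation whose support consists of bundles connected in $G$. For a family $\mathcal G$ of graphs, $\mathbf V(\mathcal G)$ is the class of all $G$-valuations with $G\in\mathcal G$. We write $Q(\mathcal G)$ for the least worst-case number of value queries with which a deterministic elicitor learns every member of $\mathbf V(\mathcal G)$.*

We use the following families:

- $[G]$ consists of all graphs isomorphic to $G$, so that the shape is known and the labels are hidden.
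- $\mathcal T_\ell$ consists of the trees with at most $\ell$ leaves.
- $\mathcal C_\ell$ consists of the connected graphs whose *maximum leaf number* $\ell(G)$ is at most $\ell$. Here $\ell(G)$ is the largest number of leaves of a spanning tree.

Throughout, $2\le\ell\le m-1$. Adding a pendant vertex to a tree never decreases its number of leaves. Hence no subtree of a graph in $\mathcal C_\ell$ has more than $\ell$ leaves, and in such a graph
$$|\partial S|\le\ell\quad\text{for every connected }S.\tag{1}$$

As in [10], PQE and PTE denote the classes elicitable with polynomially many queries and in polynomial time. Running times count arithmetic operations. A *teaching set* for $f$ is a set of bundles on which no other member of the class agrees with $f$. The *teaching dimension* $TD$ is the maximum over $f$ of the size of a smallest teaching set. It is a lower bound on the query complexity.

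For $g$ as above, the *moment* of $T\subseteq J$ is
$$\mu(T)=\sum_{S\supseteq T}w(S),$$
and its *order* is $|T|$. The *trace* of $S$ on $T$ is $S\cap T$. For $R\subseteq T$, inclusion–exclusion gives
$$w_T(R):=\sum_{S:\,S\cap T=R}w(S)=\sum_{R\subseteq U\subseteq T}(-1)^{|U\setminus R|}\mu(U).\tag{2}$$
Note that $w_T(\emptyset)=g(J\setminus T)$. So, once the moments of the proper subsets of $T$ are known, the single query $J\setminus T$ yields $\mu(T)$.

A family $\mathcal F\subseteq2^J$ has *VC-dimension at most $d$* if every $T\subseteq J$ with $|T|>d$ has a subset that is not the trace of a member of $\mathcal F$. Let $\chi_T(S)$ be $1$ if $T\subseteq S$ and $0$ otherwise. The next fact is known [4, 12], and we include its short proof.

**Proposition 1.** *If $\mathcal F$ has VC-dimension at most $d$, then the functions $\chi_T$ with $|T|\le d$ span all real functions on $\mathcal F$. In particular $|\mathcal F|\le B(m,d)$, and weights supported in $\mathcal F$ vanish if all their moments of order at most $d$ vanish.*

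*Proof.* Let $|T|>d$, and let $R\subseteq T$ not be a trace. The function $\sum_{R\subseteq U\subseteq T}(-1)^{|U\setminus R|}\chi_U$ is the indicator of $S\cap T=R$, so it is zero on $\mathcal F$. This expresses $\chi_T$ on $\mathcal F$ through smaller sets, and induction gives the first claim. The others follow because $\mu(T)$ is the inner product of $w$ and $\chi_T$. □

The following is a form of Prony's method, organized item by item as in [13].

**Proposition 2.** *If the support of $g$ has VC-dimension at most $d$, where $d\ge1$, then its non-zero weights can be computed from its moments of order at most $2d+1$ in time polynomial in $B(m,d)$.*

*Proof.* Let $\mathcal F$ be the support, and let $\mathcal F_j$ be its family of traces on the first $j$ items. By Proposition 1 we can test whether $\mathcal F$ is empty. If it is not, then $\mathcal F_0=\{\emptyset\}$.

Suppose $\mathcal F_j$ is known. It has VC-dimension at most $d$. For each $R\in\mathcal F_j$, solve a linear system to find a function $p_R$ that is $1$ at $R$ and $0$ on the rest of $\mathcal F_j$, and is a combination of the $\chi_T$ with $|T|\le d$ and $T$ among the first $j$ items.

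Let $x$ be the next item. Then $R+x\in\mathcal F_{j+1}$ if and only if the pointwise product $wp_R\chi_{\{x\}}$ is non-zero. Likewise, $R\in\mathcal F_{j+1}$ if and only if $wp_R(1-\chi_{\{x\}})$ is non-zero. Both products are supported in $\mathcal F$. Since $\chi_T\chi_U=\chi_{T\cup U}$, their moments of order at most $d$ are known combinations of moments of $w$ of order at most $2d+1$. Proposition 1 therefore decides both tests.

After the last item we know $\mathcal F$. For the functions $p_R$ of this last stage, $w(R)=\sum_Sw(S)p_R(S)$ is a known combination of moments. □

## 3 An elicitor for hidden item graphs

In this section $G\in\mathcal C_\ell$ is the hidden graph and $f$ is a $G$-valuation. The elicitor asks for the moments of order at most $\ell$, and tries to infer those of order up to $2\ell+1$.

It works on *views* of $f$. A view is given by a set $P$ of items forced to be present and a set $N$ of items forced to be absent. It is a function $g$ on the subsets of $J=I\setminus(P\cup N)$. We fix an arbitrary item $r$ and use three views:

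| View | $P$ | $N$ | $g(X)$ |
|---|---|---|---|
| full (used only for trees) | $\emptyset$ | $\emptyset$ | $f(X)$ |
| without $r$ | $\emptyset$ | $\{r\}$ | $f(X)$ |
| with $r$ | $\{r\}$ | $\emptyset$ | $f(X+r)-f(X)$ |

In each case, the weight of $S\subseteq J$ in $g$ is the weight of $S\cup P$ in $f$. In the rest of this section, $w$, $\mu$ and $w_T$ refer to $g$.

Given $T\subseteq J$, call $R\subseteq T$ *feasible* if no two items of $R\cup P$ are separated in $G$ by deleting $(T\setminus R)\cup N$. The trace of a set in the support of $g$ is feasible. Hence
$$w_T(R)=0\quad\text{whenever $R$ is infeasible.}\tag{3}$$
The next statement is a rooted variant of the VC-dimension bound of [5].

**Proposition 3.** *In each view, every $T\subseteq J$ with $|T|>\ell$ has an infeasible subset. In particular, the support of $g$ has VC-dimension at most $\ell$.*

*Proof.* In the full view $G$ is a tree. The smallest subtree containing $T$ has at most $\ell$ leaves, all of them in $T$. So some $z\in T$ is an inner vertex of this subtree and separates two items of $T$. Thus $T-z$ is infeasible.

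For the other views, suppose that all subsets of $T$ are feasible, and let $C$ be the component of $r$ in $G-T$.

In the view with $r$, the feasibility of $\{t\}$ gives a path from $r$ to $t$ avoiding $T-t$. This holds for every $t\in T$, so $T\subseteq\partial C$, contradicting (1).

In the view without $r$, choose $t\in\partial C\subseteq T$. Let $A$ be the component of $t$ after deleting $T-t$ and $r$. A path from $t$ to $r$ through $C$ shows that $r\in\partial A$. For each $t'\in T-t$, the feasibility of $\{t,t'\}$ shows that $t'\in\partial A$. So $|\partial A|\ge|T|$, again contradicting (1). □

If the elicitor knew an infeasible subset of $T$, equations (2) and (3) would give $\mu(T)$ without a query. It does not know one, but it can rule out candidates by collecting facts of the form "$U$ does not separate $a$ from $b$". We store these facts as vectors.

A *triple* $(U,a,b)$ consists of distinct items $a,b$ and a set $U\subseteq I\setminus\{a,b\}$ with $1\le|U|\le\ell$. It is *open* in $G$ if $a$ and $b$ lie in the same component of $G-U$. It is *critical* if $U$ is an inclusion-minimal set separating $a$ from $b$.

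A minimal separator of $a$ and $b$ is the boundary of the component of $a$ that remains after its deletion, and also of the component of $b$. By (1) it has at most $\ell$ items. Thus every set separating $a$ from $b$ contains a set $U$ for which $(U,a,b)$ is critical.

**Definition 2 (Separation code).** *A separation code of rank $\rho$ for $\mathcal G\subseteq\mathcal C_\ell$ is a map $v$ from triples to a vector space over $\mathbb F_2$ with the following property. For every $G\in\mathcal G$, the span $L_G$ of the vectors of the open triples has dimension at most $\rho$ and contains the vector of no critical triple.*

The map $v$ does not depend on $G$, so the elicitor can evaluate it. For $R\subseteq T$, let $\Gamma(T,R)$ be the set of vectors $v(U,a,b)$ of the triples with $a,b\in R\cup P$ and $U\subseteq(T\setminus R)\cup N$. The algorithm is shown in Figure 1. It maintains a subspace $L$, which is initially $\{0\}$.

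> **Algorithm InferOrAsk**
>
> 1. Ask $g(J\setminus T)$ for all $T\subseteq J$ with $|T|\le\ell$, and compute the moments of these sets.
> 2. For each $T\subseteq J$ with $\ell<|T|\le2\ell+1$, in order of increasing size:
>    - Call $R\subseteq T$ *doubtful* if $\Gamma(T,R)\not\subseteq L$.
>    - For each doubtful $R$, use (2) to compute the unique value $x_R$ of $\mu(T)$ that would make $w_T(R)=0$.
>    - If all the $x_R$ are equal, take their common value as $\mu(T)$.
>    - Otherwise, ask $g(J\setminus T)$ and compute $\mu(T)$. Choose a doubtful $R$ with $x_R\ne\mu(T)$, and replace $L$ by the span of $L$ and $\Gamma(T,R)$.
> 3. Recover the weights of $g$ by Proposition 2.

Figure 1: Eliciting one view of a valuation with a hidden item graph.

**Theorem 1.** *If $\mathcal G\subseteq\mathcal C_\ell$ has a separation code of rank $\rho$, then*
$$Q(\mathcal G)\le2B(m-1,\ell)+\rho.$$
*If moreover $\mathcal G$ consists of trees, then*
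$$Q(\mathcal G)\le B(m,\ell)+\rho.$$
*The running time is polynomial in $B(m,\ell)$ and in the time needed to write down a code vector.*

*Proof.* We show by induction that all computed moments are correct and that $L\subseteq L_G$.

Consider a set $T$ in step 2. By Proposition 3 it has an infeasible subset $R_0$. Then $\Gamma(T,R_0)$ contains the vector of a critical triple. This vector is outside $L_G$, so $R_0$ is doubtful. By (3), $x_{R_0}$ is the true value of $\mu(T)$. Hence doubtful sets exist, and if all the $x_R$ agree, the inferred moment is correct.

If they disagree, the query gives the true moment, and some doubtful $R$ has $x_R\neq\mu(T)$. This means that $w_T(R)\neq0$, so $R$ is feasible by (3). All triples contributing to $\Gamma(T,R)$ are then open, and the update preserves $L\subseteq L_G$. Since $R$ was doubtful, the dimension of $L$ increases. Step 2 therefore asks at most $\rho$ queries.

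For trees, we run the algorithm on the full view. In general, we run it on the view without $r$ and then on the view with $r$, keeping $L$ between the runs. In the second run $f(X)$ is already known for all $X\subseteq I-r$, so each value of $g$ costs one query. The two views together determine $f$. This gives both query bounds.

Finally, the algorithm handles at most $B(m,2\ell+1)\le(m+1)B(m,\ell)^2$ sets $T$, each with at most that many subsets, and there are at most $m^2B(m,\ell)$ triples. The time bound follows. □

## 4 Classes of valuations with a hidden item graph

We begin with a lower bound that applies to all the classes of this section. Let $\delta_T$ be the function equal to $1$ on the bundle $I\setminus T$ and to $0$ on all other bundles. Its support consists of the supersets of $I\setminus T$. Let $f_0(X)=|X|$.

**Theorem 2.** *Every connected graph $G$ satisfies $Q([G])\ge TD(\mathbf V([G]))\ge B(m,\ell(G))$. This remains true if the valuation is promised to be monotone.*

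*Proof.* Let $|T|\le\ell(G)$. Relabel $G$ so that all items of $T$ are leaves of one spanning tree. Every superset of $I\setminus T$ is then connected. So $f_0+\delta_T$ is a monotone member of $\mathbf V([G])$, and it differs from $f_0$ only at $I\setminus T$. A teaching set for $f_0$ must contain all these bundles. □

### 4.1 Tree valuation functions

**Theorem 3.** *For every tree $G$ with $\ell$ leaves,*
$$B(m,\ell)\le Q([G])\le Q(\mathcal T_\ell)\le B(m,\ell)+(m-1)(m-2).$$
*The upper bound is attained in time polynomial in $B(m,\ell)$.*

*Proof.* By Theorems 1 and 2, it suffices to give a separation code for $\mathcal T_\ell$ of rank $(m-1)(m-2)$. Take a basis vector $e_{z,a}$ for each ordered pair of distinct items. Put
$$v(\{z\},a,b)=e_{z,a}+e_{z,b},\tag{4}$$
and $v(U,a,b)=0$ when $|U|>1$.

Fix any tree $H\in\mathcal T_\ell$. Its critical triples all have the form $(\{z\},a,b)$. Given one, consider the linear functional that sends $e_{z,x}$ to $1$ when $x$ is in the component of $a$ in $H-z$, and all other basis vectors to $0$. It vanishes on $L_H$ and equals $1$ on $v(\{z\},a,b)$.

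Since $H-z$ has $m-1$ vertices and $\deg z$ components,
$$\dim L_H=\sum_z(m-1-\deg z)=m(m-1)-2(m-1)=(m-1)(m-2).\qquad\square$$

Hiding the labels can thus be expensive. Consider a path with $\lfloor\log_2m\rfloor$ pendant items attached at one end, with $m$ items in total. It has $O(m^2)$ connected bundles, so $O(m^2)$ queries suffice when it is known. With hidden labels it takes $m^{\Theta(\log m)}$ queries.

The interval and tree classes of [10] are intended to express complementarities only. Call $f$ *substitutability-free* if $f(X\cup Y)\ge f(X)+f(Y)$ for all disjoint $X,Y$. For fixed $\ell$, this restriction does not change the leading term of the lower bound on $Q(\mathcal T_\ell)$.

**Theorem 4.** *Let $2\ell\le m$. Eliciting the substitutability-free members of $\mathbf V(\mathcal T_\ell)$ takes at least $2^\ell\binom{\lfloor m/2\rfloor}{\ell}$ queries. For fixed $\ell$, this is $(1-O(1/m))B(m,\ell)$.*

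*Proof.* Fix $\lfloor m/2\rfloor$ disjoint pairs of items, and let $f_1(X)$ be the number of these pairs contained in $X$. This valuation is substitutability-free.

Let $T$ contain one item from each of $\ell$ different pairs. Arrange $I\setminus T$ in a path whose ends are partners of items of $T$, and in which every intact pair is an edge. Attach each item of $T$ to its partner. In the resulting tree all pairs are edges, and the leaves are exactly $T$. So $f_1$ and $f_1+\delta_T$ belong to $\mathbf V(\mathcal T_\ell)$.

Adding $\delta_T$ could violate the defining inequality only if, up to symmetry, $X=I\setminus T$ and $\emptyset\ne Y\subseteq T$. In that case $Y$ has value $0$, and $f_1(X\cup Y)=f_1(X)+|Y|\ge f_1(X)+1$. So $f_1+\delta_T$ is substitutability-free as well. On input $f_1$, the elicitor must therefore ask $I\setminus T$ for every such $T$. □

### 4.2 Interval valuation functions

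For paths, the code can be compressed by using the fact that exactly one of two items precedes the other. Similar parity constraints appear in McConnell's certificate for the consecutive-ones property [6].

**Theorem 5.** *Valuations whose support consists of intervals of an unknown linear order can be elicited in polynomial time with at most $m^2$ value queries. In particular, this holds for **INT** in scenario c) of [10].*

*Proof.* Use the code (4) in the space generated by the vectors $e_{x,y}$ and one further vector $\varepsilon$, subject to the relations $e_{x,y}+e_{y,x}=\varepsilon$. This space has dimension $\binom m2+1$.

Each of the two directions of the hidden path defines a linear functional $\varphi$, with $\varphi(\varepsilon)=1$ and with $\varphi(e_{x,y})=1$ exactly when $x$ precedes $y$. Both functionals take the value $1$ on $v(\{z\},a,b)$ exactly when $z$ lies between $a$ and $b$. So they vanish on $L_G$ and on no critical triple.

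The two functionals are distinct and non-zero, hence independent over $\mathbb F_2$. It follows that $\dim L_G\le\binom m2-1$. Theorem 1 gives
$$Q(\mathcal T_2)\le1+m+\binom m2+\binom m2-1=m^2.\qquad\square$$

This also removes the assumption that the tree can be learned from Theorem 4 of [10]. There, interactions occur only on bundles formed by a vertex of a rooted tree together with all its descendants. Such bundles are intervals of the preorder, so $m^2$ queries suffice whatever the tree is.

### 4.3 Connected item graphs

The direct analogue of (4) for general graphs uses one basis vector for each pair $(U,a)$ with $|U|\le\ell$. It gives only $O(m^{\ell+1})$ queries. To save the last factor of $m$, we show that a minimal separator of the largest possible size forces the graph to be nearly a cycle.

**Proposition 4.** *Let $G\in\mathcal C_\ell$ with $m\ge\ell+7$, and let $(W,a,b)$ be critical with $|W|=\ell$. Then there is $W_0\subset W$ with $|W_0|=\ell-2$ such that $G-W_0$ is a cycle.*

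*Proof.* Let $A$ and $A'$ be the components of $a$ and $b$ in $G-W$, so that $\partial A=\partial A'=W$. Fix $u\in W$, and let $K\subseteq A'+u$ be a connected set containing $u$. The set $A\cup K$ is connected, and its boundary contains the $\ell-1$ items of $W-u$. By (1),
$$K\text{ has at most one neighbor outside }A\cup W\cup K.\tag{5}$$

Take $K=\{u\}$. Then $u$ has exactly one neighbor outside $A\cup W$, and this neighbor lies in $A'$. This holds for every $u\in W$, and $G$ is connected. Hence $A$ and $A'$ are the only components of $G-W$.

Now grow $K$ from $\{u\}$, one neighbor at a time, until it equals $A'+u$. By (5) there is exactly one choice at each step. So $A'$ induces a path, and the neighbor of $u$ is one of its ends. By symmetry the same holds for $A$.

Every end $y$ of $A$ has a neighbor in $W$. Otherwise $|A|\ge2$, and $A-y$ would be connected with boundary $W+y$, contradicting (1). The same holds for $A'$. Thus each of the two paths, if it has at least two vertices, splits $W$ into two non-empty classes according to the end of attachment.

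Since $|A|+|A'|=m-\ell\ge7$, we may assume that $A$ is the path $x_1,\dots,x_q$ with $q\ge4$. Choose $z,z'\in W$ adjacent to $x_1$ and $x_q$, respectively. If $|A'|\ge2$, we can also require that they are attached to opposite ends of $A'$. Indeed, if both are attached to the same end of $A'$, take $u\in W$ attached to the other end, and let it replace whichever of $z,z'$ shares its end of $A$.

Suppose that $z$ and $z'$ are adjacent. Then $\{x_1,z,z',x_q\}$ is connected. Its boundary contains $W\setminus\{z,z'\}$, the two distinct items $x_2$ and $x_{q-1}$, and an item of $A'$. These are $\ell+1$ items, contradicting (1).

Therefore $A\cup A'\cup\{z,z'\}$ induces a cycle, and we take $W_0=W\setminus\{z,z'\}$. □

**Theorem 6.** *Let $G$ be a connected graph with $\ell(G)=\ell$ and $m\ge\ell+7$. Then*
$$B(m,\ell)\le Q([G])\le Q(\mathcal C_\ell)\le(2\ell+2)B(m,\ell).$$
*The upper bound is attained in time polynomial in $B(m,\ell)$.*

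*Proof.* The lower bound is Theorem 2. For the upper bound we construct a separation code for $\mathcal C_\ell$. Take basis vectors $e_{U,a}$ for $1\le|U|\le\ell-1$, and further basis vectors $e'_{U,a}$ for $|U|=\ell-1$, always with $a\notin U$. Their number is
$$\sum_{j=2}^{\ell}j\binom mj+\ell\binom m\ell\le2\ell B(m,\ell),$$
which bounds the rank. Define
$$v(U,a,b)=\begin{cases}e_{U,a}+e_{U,b}&\text{if }|U|<\ell,\\[2pt] \sum_{u\in U}\big(e'_{U-u,a}+e'_{U-u,b}\big)&\text{if }|U|=\ell.\end{cases}$$
Let $(W,a,b)$ be critical in some $H\in\mathcal C_\ell$. We give a linear functional that vanishes on $L_H$ and equals $1$ on $v(W,a,b)$.

If $|W|<\ell$, send $e_{W,x}$ to $1$ for $x$ in the component of $a$ in $H-W$, and send all other basis vectors to $0$.

If $|W|=\ell$, take $W_0$ from Proposition 4. Order the vertices of the cycle $H-W_0$ by walking once around it. For distinct $x,y$ on the cycle, put $\varphi(e'_{W_0+y,x})=[y<x]$, where the bracket is $1$ if the inequality holds and $0$ otherwise. Let $\varphi$ vanish on all other basis vectors.

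Then $\varphi(v(U,c,d))=0$ unless $U=W_0\cup\{y,y'\}$ for two distinct vertices $y,y'$ of the cycle. In that case
$$\varphi(v(U,c,d))=[y<c]+[y'<c]+[y<d]+[y'<d]\pmod 2.$$
This equals $1$ if and only if exactly one of $c,d$ lies between $y$ and $y'$, that is, if and only if $U$ separates $c$ from $d$ in $H$. So $\varphi$ vanishes on all open triples and equals $1$ on $v(W,a,b)$.

Theorem 1 now gives $Q(\mathcal C_\ell)\le2B(m-1,\ell)+2\ell B(m,\ell)$. □

When $m\le\ell+6$, asking every bundle takes $2^m\le64\cdot2^\ell\le64B(m,\ell)$ queries. So $Q(\mathcal C_\ell)=O(\ell B(m,\ell))$ in all cases. In particular, for an isomorphism-closed family $\mathcal G$ of connected graphs, three conditions are equivalent: $\mathbf V(\mathcal G)$ is in PQE, it is in PTE, and the maximum leaf number is bounded on $\mathcal G$.

## 5 Non-adaptive elicitation

Step 2 of InferOrAsk uses earlier answers to decide what to ask. We now show that this is essential. If all queries must be fixed in advance, the exponent for trees rises by exactly two.

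**Theorem 7.** *Let $m\ge\ell+3$. A set of bundles distinguishes all members of $\mathbf V(\mathcal T_\ell)$ if and only if it contains every $I\setminus T$ with $|T|\le\ell+2$. Hence non-adaptive elicitation takes exactly $B(m,\ell+2)$ queries.*

*Proof.* We first prove sufficiency. Let $G,G'\in\mathcal T_\ell$ and $|T|\ge\ell+3$. We find a subset of $T$ that is not the trace of a connected bundle in either tree.

Let $Z$ be the set of items of $T$ that separate two other items of $T$ in $G$, and define $Z'$ in the same way for $G'$. The smallest subtree containing $T$ has at most $\ell$ leaves in either tree, so $|Z|,|Z'|\ge3$. If some $z$ lies in $Z\cap Z'$, then $T-z$ is the required subset. So assume that $Z$ and $Z'$ are disjoint.

For $z\in Z$, pick $a\in Z-z$, and pick $b\in T$ separated from $a$ by $z$ in $G$. For every $z'\in Z'$ other than $b$, the set $T\setminus\{z,z'\}$ contains $a$ and $b$, so it is not a trace for $G$. Thus at most $|Z|$ pairs $(z,z')\in Z\times Z'$ give a trace for $G$. By symmetry, at most $|Z'|$ pairs give a trace for $G'$. Since $|Z|+|Z'|<|Z||Z'|$, some pair gives neither.

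It follows that the support of the difference of two members of $\mathbf V(\mathcal T_\ell)$ has VC-dimension at most $\ell+2$. If they agree on the listed bundles, the moments of their difference vanish up to order $\ell+2$. By Proposition 1 they are equal.

For necessity, let $|T|\le\ell+2$. Extend $T$ to a set $T^+$ of exactly $\ell+2$ items, and name four of these $a,b,c,d$. Arrange the non-empty set $C=I\setminus T^+$ in a path, and extend it to the two paths
$$a,\ b,\ C,\ d,\ c\qquad\text{and}\qquad b,\ c,\ C,\ a,\ d.$$
In both, attach the other $\ell-2$ items of $T^+$ as leaves to a vertex of $C$. This gives trees $G,G'\in\mathcal T_\ell$.

A set $S\supseteq C$ is disconnected in $G$ only if it contains $a$ but not $b$, or $c$ but not $d$. It is disconnected in $G'$ only if it contains $b$ but not $c$, or $d$ but not $a$. Each of the first two conditions contradicts each of the last two. So every superset of $C$ is connected in $G$ or in $G'$.

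We can therefore write $\delta_T=h-h'$, where the supports of $h$ and $h'$ consist of bundles connected in $G$ and $G'$, respectively. For large $M$, the functions $Mf_0+h$ and $Mf_0+h'$ are monotone members of $\mathbf V(\mathcal T_\ell)$ that differ only at $I\setminus T$. □

## 6 Characterizing poly-query elicitation for arbitrary item graphs

For disconnected graphs, counting leaves is not enough. A small component may have many leaves and still be easy to find, because a query can contain a small bundle while avoiding most other items. The right parameter weighs the size of a bundle against the size of its boundary.

**Definition 3 (Isolation number).** *The isolation number $\beta(\mathcal G)$ is the maximum of $\binom{|S|+|\partial S|}{|S|}$ over all $G\in\mathcal G$ and all bundles $S$ connected in $G$.*

The proof below uses the random-order argument familiar from the set-pair inequality of Bollobás [1].

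**Theorem 8.** *Let $\mathcal G$ be a non-empty isomorphism-closed family of graphs on $I$, and let $\beta=\beta(\mathcal G)$. Then*
$$\beta\le TD(\mathbf V(\mathcal G))\le Q(\mathcal G)\le4m^3\beta.$$

*Proof.* Let $G$ and $S$ attain $\beta$. Put $h(X)=1$ if $X\cap(S\cup\partial S)=S$, and $h(X)=0$ otherwise. The support of $h$ consists of the sets between $S$ and $S\cup\partial S$, all of which are connected. So $f_0+h^\pi\in\mathbf V(\mathcal G)$ for every relabeling $h^\pi$ of $h$.

Choose $\pi$ uniformly at random. Given the image of $S\cup\partial S$, the image of $S$ is uniform among $\beta$ sets. Hence any fixed bundle $X$ has $h^\pi(X)\ne0$ with probability at most $1/\beta$. A teaching set for $f_0$ must contain such a bundle for every $\pi$, so it has at least $\beta$ members.

For the upper bound, fix $2m\beta$ linear orders of $I$ with the following property: whenever $S,W$ are disjoint and $\binom{|S|+|W|}{|S|}\le\beta$, some order places all of $S$ before all of $W$. Such orders exist, since independent random orders fail with probability at most $3^m(1-1/\beta)^{2m\beta}\le3^me^{-2m}<1$.

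The elicitor first asks every non-empty prefix $X$ of every order, and also $X-y$ for every $y\in X$. It then proceeds in stages $s=1,\dots,m$. At the start of stage $s$ it knows all weights on sets of size less than $s$. Let $g$ be $f$ with these weights set to zero, so that $g$ can be evaluated on every bundle asked. For each prefix $X$ of each order, with last item $r$, compute
$$K=\{r\}\cup\{y\in X-r:\ g(X)-g(X-r)\neq g(X-y)-g(X-r-y)\}.$$
No new query is needed for this, because $X-r$ is also a prefix. If $|K|=s$, ask $K$ and record its weight, which equals $g(K)$. Declare all unrecorded weights of size $s$ to be zero.

To see that this is correct, let $S$ be a set of size $s$ with $w(S)\neq0$. Take an order that places $S$ before its boundary in the hidden graph, and let $X$ be the prefix ending at the last item $r$ of $S$. Since $X$ avoids $\partial S$, every connected subset of $X$ containing $r$ lies in $S$. So $S$ is the only set in the support of $g$ that lies in $X$ and contains $r$.

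Consequently $g(X)-g(X-r)=w(S)$, while $g(X-y)-g(X-r-y)$ equals $0$ for $y\in S$ and $w(S)$ for $y\notin S$. Thus $K=S$, and $w(S)$ is recorded.

Each order accounts for at most $m+m(m+1)/2+m^2\le2m^2$ queries, which gives the bound. □

By Theorem 22 of [10], a class is non-deterministically poly-query elicitable (NPQE) exactly when its teaching dimension is polynomial. That paper also shows that PQE is strictly contained in NPQE. By Theorem 8, the two notions coincide for isomorphism-closed families of item graphs, and both hold exactly when the isolation number is polynomial.

Theorem 8 also limits the price of hiding any graph. If $G$ has $c$ connected bundles, then $2^{|\partial S|}\le c$ for every connected $S$, and so $Q([G])\le4m^{3+\log_2c}$. A graph that is easy when known thus takes at most $m^{O(\log m)}$ queries when hidden. The example after Theorem 3 shows that this growth is attained.

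## 7 Conclusions and future research

When the item graph is known, the cost of elicitation is governed by the number of connected bundles. When a connected item graph is hidden, the cost is instead $B(m,\ell)$ up to a factor $O(\ell)$, where $\ell$ is the maximum leaf number. For trees it is $B(m,\ell)$ up to an additive term below $m^2$. In particular, once an elicitor knows that a tree has $\ell\ge3$ leaves, learning its exact shape would save only a vanishing fraction of the queries.

Some gaps remain. For a hidden path, the optimal number of queries lies between about $m^2/2$ and $m^2$, and we do not know the leading constant. We also do not know whether the factor $2\ell+2$ in Theorem 6 can be replaced by an absolute constant. Finally, InferOrAsk relies on exact comparisons, and it would be useful to have a version for bidders who report approximate values.
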